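\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\hT}{\hat{T}}

\begin{document}

\title{Asymptotically Tight Bounds for Binary Error Correction in Deep Networks with Random Linear Coding over Large Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study end-to-end codes for a single-sink network with $E$ edges and mincut $C$ that runs random linear network coding over $\F_{2^m}$ while an adversary flips a fraction $p$ of all bits. For large $m$ the best known bounds on the normalized capacity can be almost $1$ apart. We determine this capacity to within $O(1/\log 2L)$ for all $p$, with probability tending to one as $m\to\infty$, in every network whose sink is $L$ hops from the source. This takes a new Singleton-type upper bound and an improved Gilbert-Varshamov (GV) lower bound. Under the invertibility hypothesis of Wang, Jaggi and Li, with $E>C$, we show that their GV rate is optimal to within $O(1/\log(E/C))$, and that the zero-rate threshold is $\frac12H^{-1}(C/E)$ up to a factor $1+O(\log E/E)$. Under the same hypothesis we find the non-coherent threshold to the same accuracy. For fixed $E/C$ and large $E$ it is strictly smaller.
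\end{abstract}

\section{Introduction}
Alice sends a message to Bob through a network with $E$ edges and mincut $C$. The relays forward random linear combinations over $\F_{2^m}$ of the packets they receive~\cite{Ho}, and an adversary flips up to a fraction $p$ of the bits in the network, wherever it likes. What fraction $R(p)$ of the mincut can Alice still use?

Classical network error correction~\cite{CY,SKK} counts corrupted packets, and so does not answer this question. Wang, Jaggi and Li~\cite{WJL} introduced the bit-flip model. They assume that any $C$ columns of the network's impulse response matrix are independent; we call networks of this kind {\it uniform}. Their main results are the bounds
\begin{equation}\label{old}
1-\tfrac EC H(2p)\le R(p)\le 1-\tfrac EC H(p),
\end{equation}
the second for $p<C/(2Em)$ only. The best later bounds we know of are those of Wang and Jaggi~\cite{WJ}. They keep the lower bound, and add an Elias-Bassalygo-type upper bound in a slightly smaller range of $p$, as well as a Plotkin-type bound for all $p$.

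This leaves three problems. First, the bounds are far apart. The lower bound vanishes at $p^*=\frac12H^{-1}(C/E)$, where for large $m$ and $E\ge2C$ the best of these upper bounds exceeds $7/9$ and tends to $1$ with $E/C$. Second, uniformity is restrictive: it forces every relay to have at least $C$ outgoing edges. Third, the non-coherent codes of~\cite{WJL} do not guard against two different choices of coefficients explaining the same received packets.

We address all three. Our bounds on $R(p)$ hold for a fixed network, with probability tending to one over the coding coefficients as $m\to\infty$. For a uniform network with $E>C$ we replace the upper bound in \eqref{old} by
\begin{equation}\label{new}
R(p)\le\max\Big\{0,\,1-\frac{p}{(1+\eta)p^*}\Big\},\quad \eta=O\Big(\frac{\log E}{E}\Big),
\end{equation}
for all $p$. This locates the zero-rate threshold, and leaves a gap of at most $\min\{1/8,\,0.56/\log(2E/C)\}+\eta$. We also improve the Elias-Bassalygo-type bound at every $p$ in its range.

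For general networks the lower bound in \eqref{old} can be improved too. We give an achievable rate $G(p)$ that is computed from the topology, and prove that it is within $O(1/\log 2L)$ of $R(p)$ when Bob is $L$ hops from Alice. Finally, we prove a non-coherent lower bound and, for uniform networks, a converse matching its threshold. The converse shows that the non-coherent rate stated in~\cite{WJL,WJ} cannot always be achieved.

Our main tool is a sharp estimate for covering radii in the transform metric of~\cite{WJL}. It follows the two-phase method of Cohen~\cite{Cohen} and Blinovsky~\cite{Blin}, which covers most of the space and then adds a few random translates. Potukuchi and Zhang~\cite{PZ} applied this method to the Wozencraft ensemble. In a general network we draw the randomness from a rescaling symmetry of the coefficients, which supplies random column multipliers in the spirit of Thommesen~\cite{Thom}. The topology enters through the principal partition of a matroid~\cite{Fuji}; see~\cite{Randri} for its counterpart for linear codes.

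\section{Model}
\subsection{Network model}
The network is a directed acyclic multigraph with edge set $\calE$, $|\calE|=E$, a source $s$ and a sink $t$. The source has $C$ outgoing edges, the sink has $C$ incoming edges, and the mincut is $C$. Every edge lies on a path from $s$ to $t$, and the shortest such path has $L$ edges.

For $F\subseteq\calE$, let $r(F)$ be the largest number of edge-disjoint paths that start with edges of $F$ and end at $t$. The network is {\it uniform} if $r(F)=\min\{|F|,C\}$ for all $F$.

\subsection{Code model}
Logarithms are binary, $H$ is the binary entropy function, and $H^{-1}$ takes values in $[0,\frac12]$. Put $q=2^m$ and fix any basis of $\F_q$ over $\F_2$. The {\it weight} $|Z|$ of a symbol, vector or matrix over $\F_q$ is the number of ones in its binary expansion. Each edge carries $n$ symbols.

\noindent{\bf Random linear network coding:} For each edge $e$ entering a relay and each edge $e'$ leaving it there is an independent uniform coefficient $f_{e,e'}\in\F_q$. The {\it impulse response matrix} $\hT\in\F_q^{C\times E}$ has the unit vectors as columns for the edges entering $t$. Its other columns are
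\begin{equation}\label{rec}
\hT_e=\sum_{e'}f_{e,e'}\hT_{e'}.
\end{equation}
Thus $\hT=[I\,|\,A]$ if the sink's edges are listed first. The {\it transfer matrix} $T$ consists of the columns of the edges leaving $s$.

When the coefficients are indeterminates, the columns indexed by $F$ have rank $r(F)$~\cite{KM}. Call $\hT$ {\it generic} if it has these ranks for all $F$; then $T$ is invertible. We write {\it w.h.p.}\ for ``with probability tending to $1$ as $m\to\infty$, the network being fixed''. By the Schwartz-Zippel lemma, $\hT$ is generic w.h.p. So the hypothesis of~\cite{WJL} holds w.h.p.\ in uniform networks, and never in the others.

\noindent{\bf Noise:} If $X\in\F_q^{C\times n}$ is sent, the sink receives
\[
Y=TX+\hT Z,\qquad Z\in\F_q^{E\times n},\quad |Z|\le pEmn .
\]

\noindent{\bf Performance of code:} A codebook $\mathcal X$ has rate $\log|\mathcal X|/(Cmn)$. A code is {\it good} for $\hT$ if its decoder recovers every codeword under every admissible $Z$. For fixed $\hT$, the {\it capacity} $R(p)$ is the upper limit, as $n\to\infty$, of the best rate of a good code. Upper bounds on $R(p)$ therefore apply even when both ends know $\hT$. A code is {\it non-coherent} if neither its codebook nor its decoder depends on the coefficients. Constants in $O(\cdot)$ are absolute.

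\subsection{Toy Example}
Take a chain of $L\ge2$ hops, each made of $C$ parallel edges. It is uniform, with $E/C=L$. Let $m$ grow, and then $C$.

\noindent{\it Benchmark 1:} The Hamming-type and Elias-Bassalygo-type bounds~\cite{WJL,WJ} need $p<1/(2Lm)$. In the limit they say nothing about any fixed $p$.

\noindent{\it Benchmark 2:} The Plotkin-type bound \cite[Theorem 4]{WJ} is $1-pL^2/(L-1)$. For $L=2$ it places the zero-rate threshold between $0.055$ and $0.25$, and leaves a gap in rate of about $0.78$. For $L=16$ the interval is from $0.0037$ to $0.059$, and the gap is about $0.94$.

\noindent{\it New bounds:} In both cases the threshold is the lower end of the interval. The gap in rate, over all $p$, is at most $0.124$ for $L=2$ and $0.066$ for $L=16$. For $L=2$ the non-coherent threshold is about $0.046$.

\section{Transform Metric}
The transform distance of~\cite{WJL} is
\[
d(Y,Y')=\min\{|Z|:\hT Z=Y-Y'\}.
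\]
It is a projective metric in the sense of~\cite{GS}. Splitting a minimizing $Z$ into two halves shows that a codebook admits a good decoder exactly when $d(TX,TX')>2\lfloor pEmn\rfloor$ for all distinct codewords.

\subsection{Layers}
We group the edges by how redundantly they act on the sink.

\begin{definition}
Put $F_0=\emptyset$. While $F_{i-1}\ne\calE$, let $F_i$ be a largest set among the $F\supsetneq F_{i-1}$ that maximize
\[
\frac{|F|-|F_{i-1}|}{r(F)-r(F_{i-1})}.
\]
The process ends with $F_h=\calE$. The $i$th {\it layer} is $\calE_i=F_i\setminus F_{i-1}$. Put
\begin{gather*}
E_i=|\calE_i|,\qquad C_i=r(F_i)-r(F_{i-1}),\\
\lambda_i=E_i/C_i,\qquad \delta_i=H^{-1}(1/\lambda_i),\qquad\lambda=\lambda_h .
\end{gather*}
\end{definition}

The denominators are positive: single edges have rank one, and an edge that could be added to $F_i$ without raising its rank would raise the ratio. A uniform network has one layer, with $\lambda=E/C$. For generic $\hT$, let $V_i$ be the span of the columns in $F_i$.

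\begin{lemma}\label{lem:layers}
We have $\lambda_1>\dots>\lambda_h\ge L$. For generic $\hT$, the columns in $\calE_i$ contain $\lfloor\lambda_i\rfloor$ disjoint bases of $V_i/V_{i-1}$.
\end{lemma}
\noindent{\it Proof:} The set $F_{i+1}$ was a candidate at step $i$ and is larger than $F_i$. Hence $(E_i+E_{i+1})/(C_i+C_{i+1})<\lambda_i$, which gives $\lambda_{i+1}<\lambda_i$.

For $1\le k\le L$, the edges from nodes at distance $k-1$ from $s$ to nodes at distance $k$ form a cut. By \eqref{rec} the columns of this cut span those of $T$, so it has rank $C$. It therefore has at least $C_h$ edges outside $F_{h-1}$. The $L$ cuts are disjoint, so $E_h\ge LC_h$.

If $S\subseteq\calE_i$ has rank $k$ in $V_i/V_{i-1}$, then $|S|\le\lambda_ik$ by the choice of $F_i$. So $|\calE_i\setminus S|\ge\lambda_i(C_i-k)$. Edmonds' theorem~\cite{Edm} says that a matroid of rank $c$ has $\ell$ disjoint bases if the complement of every set of rank $k$ has at least $\ell(c-k)$ elements. This gives the last claim. \hfill$\Box$

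\medskip
Define $g(x)=xH^{-1}(1/x)$ for $x\ge1$, so that $E_i\delta_i=C_i\,g(\lambda_i)$.

\begin{lemma}\label{lem:ent}
(a) The function $g$ is strictly decreasing, and $g(x)\le1/\log 2x$.

(b) If $0<y\le y'\le\frac23$, then $H^{-1}(y')\le(y'/y)^2H^{-1}(y)$.

(c) If $0\le\sigma\le1$ and $0<\delta\le\frac12$, then $H(\sigma\delta)-\sigma H(\delta)\le\delta$. If $\delta\le\frac19$, the bound improves to $0.56\,\delta$.
\end{lemma}
\noindent{\it Proof:} (a) With $\delta=H^{-1}(1/x)$ we have $g(x)=\delta/H(\delta)$, which increases strictly with $\delta$ by concavity. The bound follows from $H(\delta)\ge\delta\log(1/\delta)$ and $H(\delta)\ge2\delta$.

(b) The function $xH'(x)-\frac12H(x)=\frac12H(x)+\log(1-x)$ is concave, zero at $0$ and positive at $\frac15$. So $H(x)/\sqrt x$ increases on $(0,\frac15]$, and $H(\frac15)>\frac23$.

(c) Put $\phi(x)=-(1-x)\log(1-x)$. The left side is $\delta\sigma\log(1/\sigma)+[\phi(\sigma\delta)-\sigma\phi(\delta)]$. The first term is at most $0.531\,\delta$. The second is an error of linear interpolation, and is at most $\frac{\delta^2}8\max_{[0,\delta]}|\phi''|\le0.181\,\delta^2/(1-\delta)$. \hfill$\Box$

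\subsection{Covering radius}
Let $\rho_i$ be the least integer such that every element of $V_i/V_{i-1}$ can be written as $\sum_{e\in\calE_i}z_e\hT_e$ with $|z|\le\rho_i$. Counting gives $\rho_i\ge E_i\delta_im$. We show that this is nearly the truth.

We use two general facts. By Cauchy-Schwarz, the support of a distribution $\mu$ on a finite set $V$ misses a fraction
\begin{equation}\label{supp}
u\le|V|\sum_v\mu(v)^2-1
\end{equation}
of $V$. The second fact is the squaring argument of~\cite{Cohen,Blin}.

\begin{lemma}\label{lem:sq}
Let $S$ miss a fraction $u$ of a finite vector space $V$ over $\F_2$. Let $v_1,\dots,v_j$ be independent random vectors, each taking any given value with probability at most $2/|V|$. Then
\[
\Pr\big[S+\mathrm{span}_{\F_2}(v_1,\dots,v_j)\ne V\big]\le2u\,|V|^{2^{-j}}.
\]
\end{lemma}
\noindent{\it Proof:} Let $U_a$ be the set still missed after $a$ vectors, and $u_a$ its density. Then $U_a=U_{a-1}\cap(U_{a-1}+v_a)$, so $\Ex[2u_a\mid U_{a-1}]\le(2u_{a-1})^2$. By Jensen's inequality and induction, $\Ex[(2u_j)^{2^{-j}}]\le2u$. If $U_j\ne\emptyset$ then $u_j\ge1/|V|$. Apply Markov's inequality. \hfill$\Box$

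\begin{lemma}\label{lem:cov}
In every network, w.h.p., for all $i$,
\[
\rho_i\le\Big(1+O\Big(\frac{\log2\lambda_i}{\lambda_i}\Big)\Big)E_i\delta_im .
\]
\end{lemma}
\noindent{\it Proof:} If $\lambda_i<64$, the trivial bound $\rho_i\le C_im$ suffices. Otherwise put $c=C_i$, $j=\lceil4\log\lambda_i\rceil$ and $b=\lfloor\lambda_i\rfloor-j\ge\lambda_i/2$.

Choose independent uniform $\alpha_e\in\F_q\setminus\{0\}$ for all edges. The coefficients $\alpha_ef_{e,e'}\alpha_{e'}^{-1}$ have the same joint law as the $f_{e,e'}$. By \eqref{rec} they produce the columns $\alpha_e\Delta^{-1}\hT_e$, where $\Delta$ is the diagonal matrix of the multipliers on the sink's edges. The common factor $\Delta^{-1}$ does not affect covering radii. We may therefore fix a generic $\hT$ and bound the covering radius of the vectors $\alpha_e\hT_e$, $e\in\calE_i$, in $V=V_i/V_{i-1}$. By Lemma~\ref{lem:layers}, fix $b+j$ disjoint bases of $V$ among the $\hT_e$.

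{\it Step 1: covering half of $V$.} Let $x=H^{-1}(1/(b-1))$ and $B=\{z\in\F_q:|z|\le xm\}$, so that $q/|B|^b\to0$. Let $\mu$ be the law of $\sum z_e\alpha_e\hT_e$, where $e$ runs over the first $b$ bases and the $z_e$ are independent and uniform in $B$.

Put $\hat B(y)=\Ex_{z\in B}(-1)^{\mathrm{Tr}(yz)}$. The Fourier coefficients of $\mu$ are indexed by the $\F_q$-linear functionals $\varphi$ on $V$, and
\[
\hat\mu(\varphi)=\prod_e\hat B\big(\alpha_e\varphi(\hT_e)\big).
\]
By Parseval's identity, the mean of $\hat B(y)^2$ over $y\ne0$ is $(q/|B|-1)/(q-1)\le1/|B|$. Let $k_a(\varphi)$ count the vectors of the $a$th basis on which $\varphi$ is nonzero. Independence of the multipliers and the AM-GM inequality give
\begin{align*}
\Ex\sum_{\varphi\ne0}\hat\mu(\varphi)^2
&\le\sum_{\varphi\ne0}\prod_{a=1}^b|B|^{-k_a(\varphi)}\\
&\le\frac1b\sum_{a=1}^b\sum_{\varphi\ne0}|B|^{-bk_a(\varphi)}\\
&=\big(1+(q-1)|B|^{-b}\big)^c-1\to0 .
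\end{align*}
The sum $\sum_{\varphi\ne0}\hat\mu(\varphi)^2$ is the right side of \eqref{supp}. So w.h.p.\ half of $V$ is reached with weight at most $bcxm$.

{\it Step 2: covering almost all of $V$.} The first basis, with its multipliers, identifies $V$ with $\{0,1\}^{cm}$ so that changing one coordinate costs at most one unit of weight. In this cube, the $k$-neighbourhood of a set of density at least $\frac12$ misses a fraction at most $\exp(-2k^2/(cm))$. This is Harper's inequality~\cite{Harper} combined with Hoeffding's bound. Taking $k=\lceil2^{-j/2}cm\rceil$ leaves a fraction $u\le\exp(-2^{1-j}cm)$.

{\it Step 3: covering all of $V$.} Fix $\omega\in\F_q$ of weight one. Each of the last $j$ bases gives a vector $\sum_e\omega\alpha_e\hT_e$ at a cost of weight $c$. These $j$ vectors are independent of each other and of the earlier steps. For large $m$ each takes any value with probability at most $(q-1)^{-c}\le2/|V|$. By Lemma~\ref{lem:sq}, some element stays uncovered with probability at most $2\exp(-2^{1-j}cm)\,2^{2^{-j}cm}$, which tends to $0$.

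Hence w.h.p.
\[
\rho_i\le bcxm+cm/\lambda_i^2+1+jc .
\]
Here $bc\le E_i$. Lemma~\ref{lem:ent}(b) gives $x\le(\lambda_i/(b-1))^2\delta_i$. With $y'=\frac12$ it also gives $\lambda_i^{-2}=O(\delta_i)$, so the second term is $O(E_i\delta_im/\lambda_i)$. The remaining terms do not grow with $m$. \hfill$\Box$

\medskip
Uniform networks have more randomness. There the error term is small whenever $E$ is large, even if $E/C$ is not.

\begin{lemma}\label{lem:unif}
In a uniform network with $E>C$ we have $E\ge2C$. As $m\to\infty$, the total variation distance from $A$ to a uniform $C\times(E-C)$ matrix tends to $0$.
\end{lemma}
\noindent{\it Proof:} By \eqref{rec}, adding an incoming edge of a relay to its outgoing edges does not raise their rank. So each relay has at least $C$ outgoing edges. Since $E>C$ there is a relay, and thus $E\ge2C$.

Fix $A_0$ such that any $C$ columns of $[I\,|\,A_0]$ are independent. Reveal the columns of $A$ in reverse topological order. If those revealed so far agree with $A_0$, then the columns on the right of \eqref{rec} span $\F_q^C$, and the next column is uniform. Hence $\Pr[A=A_0]=q^{-C(E-C)}$. Such $A_0$ form a fraction $1-o(1)$ of all matrices. \hfill$\Box$

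\begin{lemma}\label{lem:cov2}
Fix $D\ge2C$, and let $M\in\F_q^{C\times D}$ consist of $I$ followed by independent uniform columns. There is a number $x=(1+O(\log D/D))H^{-1}(C/D)$, independent of $m$, such that w.h.p.\ every vector of $\F_q^C$ equals $Mz$ for some $z$ whose symbols all have weight at most $xm$.
\end{lemma}
\noindent{\it Proof:} For $D<64$ take $x=1$. Otherwise let $j=\lceil\log D\rceil$ and
\[
x=H^{-1}\Big(\frac{C(1+2/D)}{D-j}\Big).
\]
The argument of $H^{-1}$ is below $\frac23$, so $x$ has the stated size by Lemma~\ref{lem:ent}(b). Let $B$ be the set of symbols of weight at most $xm$. Let $\mu$ be the law of $Mz$ for $z$ uniform in $B^{D-j}\times\{0\}^j$. Every nonzero vector lies in $\ker M$ with probability $0$ or $q^{-C}$. So by \eqref{supp}, the fraction $u$ missed by $\mu$ satisfies
\[
\Ex u\le q^C|B|^{-(D-j)}=q^{-2C/D+o(1)} .
\]
Apply Lemma~\ref{lem:sq} to the last $j$ columns, each multiplied by a symbol of weight one. Since $2^{-j}\le1/D$, the failure probability is at most $2q^{-C/D+o(1)}$. \hfill$\Box$

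\medskip
Lemmas~\ref{lem:cov}--\ref{lem:cov2} provide a number $\eta>0$, depending only on the network, such that w.h.p.
\begin{equation}\label{rho}
\rho_i<(1+\eta)E_i\delta_im\quad\text{for all }i .
\end{equation}
We have $\eta=O(\log(2\lambda)/\lambda)$ in general, and $\eta=O(\log E/E)$ for uniform networks with $E>C$. We keep this $\eta$ from now on.

\section{Main results}
Subsection~\ref{sec:upper} contains two upper bounds: Theorem~\ref{thm:single} for all $p$, and Theorem~\ref{thm:lp} for small $p$. Subsection~\ref{sec:gv} treats coherent and non-coherent codes in Theorems~\ref{thm:gv} and~\ref{thm:nc}. Subsection~\ref{sec:gap} combines the bounds into the capacity estimate, Theorem~\ref{thm:main}.

The results are expressed through
\[
p^*=\frac1{2E}\sum_iE_i\delta_i
\]
and the following function. For $0<p<p^*$, choose $\xi\in(0,\delta_h)$ so that the numbers $x_i=\min\{\delta_i,\xi\}$ satisfy $\sum_iE_ix_i=2pE$. For $p\ge p^*$, let $x_i=\delta_i$. Put
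\[
G(p)=1-\frac1C\sum_iE_iH(x_i).
\]
Thus $G(p)>0$ for $p<p^*$, and $G(p)=0$ otherwise. In a uniform network, $p^*=\frac12H^{-1}(C/E)$ and $G(p)=1-\frac ECH(2p)$ for $p\le p^*$.

\subsection{Singleton-type and Hamming-type bounds}\label{sec:upper}
The first bound is a code-anticode argument; see~\cite{RS} for such arguments in projective metrics. Its strength comes from \eqref{rho}.

\begin{theorem}\label{thm:single}
In every network the following holds w.h.p. For all $p>0$ and all $1\ge\theta_1\ge\dots\ge\theta_h\ge0$ with $(1+\eta)\sum_i\theta_iE_i\delta_i\le2pE$,
\[
R(p)\le1-\frac1C\sum_i\theta_iC_i .
\]
In particular $R(p)=0$ for $p\ge(1+\eta)p^*$, and \eqref{new} holds for uniform networks with $E>C$.
\end{theorem}
\noindent{\it Proof:} Suppose $\hT$ is generic and \eqref{rho} holds. For $1\le l\le n$, let $i(l)$ be the number of $i$ with $l\le\theta_in$. Let $\mathcal U$ be the space of $C\times n$ matrices whose $l$th column lies in $V_{i(l)}$ for every $l$. Its dimension over $\F_q$ is $\sum_i\lfloor\theta_in\rfloor C_i$.

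Reducing one layer at a time, we can write any vector of $V_i$ as $\hT z$ with $|z|\le\rho_1+\dots+\rho_i$. So every element of $\mathcal U$ is within distance $n\sum_i\theta_i\rho_i$ of zero. Since \eqref{rho} is strict, this is at most $2\lfloor pEmn\rfloor$ for large $n$. A good code therefore has at most one point $TX$ in each coset of $\mathcal U$, and counting cosets gives the bound. For the last sentence take all $\theta_i$ equal to $\min\{1,p/((1+\eta)p^*)\}$. \hfill$\Box$

\medskip
For very small $p$, spheres do better than subspaces. Let $R_{\rm cw}(\delta,w)$ be the asymptotic rate of the largest binary codes of length $N$, constant weight $\lfloor wN\rfloor$ and distance at least $\delta N$. Put
\[
J(x)=\frac{1-\sqrt{1-4x}}2,\qquad W(\gamma)=\sum_{z\in\ker\hT}\gamma^{|z|}.
\]

\begin{theorem}\label{thm:lp}
If $T$ is invertible, $0<w\le\frac12$ and $\gamma=2\sqrt{w(1-w)}$, then
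\begin{equation}\label{cw}
R(p)\le1-\frac EC\big(H(w)-R_{\rm cw}(2p,w)\big)+\frac{\log W(\gamma)}{Cm}.
\end{equation}
For a uniform network with $E>C$ there is $p_0>0$, depending only on $E/C$, such that w.h.p., for all $0<p\le p_0$,
\begin{equation}\label{lp}
R(p)\le1-\frac EC\Big(H(J(p))+\frac{p^2}2\log\frac1p\Big).
\end{equation}
\end{theorem}
\noindent{\it Proof:} We adapt the Bassalygo-Elias averaging argument~\cite{Bass}. Let $N=Emn$, and let $\mathcal J$ be the set of noise matrices of weight $\lfloor wN\rfloor$. Let $P$ be the law of $N$ independent Bernoulli$(w)$ bits. It takes a constant value $P_0=2^{-NH(w)+o(n)}$ on $\mathcal J$. Since $\sum_Z\sqrt{P(Z)P(Z+K)}=\gamma^{|K|}$ for every $K$,
\[
\sum_{Z,Z':\,\hT Z=\hT Z'}\sqrt{P(Z)P(Z')}=W(\gamma)^n .
\]
So at most $W(\gamma)^n/P_0$ ordered pairs in $\mathcal J$ have the same image. By Cauchy-Schwarz,
\[
|\hT\mathcal J|\ge|\mathcal J|^2P_0W(\gamma)^{-n}=2^{NH(w)-o(n)}W(\gamma)^{-n}.
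\]
If $\mathcal X$ is a good codebook, some translate of $T\mathcal X$ has at least $|\mathcal X||\hT\mathcal J|2^{-Cmn}$ points in $\hT\mathcal J$. Choose a preimage in $\mathcal J$ for each. The Hamming distances between these preimages are even and exceed $2\lfloor pN\rfloor$, so they exceed $2pN$. This proves \eqref{cw}.

For \eqref{lp} we may take $A$ uniform, by Lemma~\ref{lem:unif}. With $\gamma_0=2^{C/(2E)}-1$,
\[
\Ex[W(\gamma_0)-1]\le q^{-C}(1+\gamma_0)^{Em}=q^{-C/2}.
\]
So w.h.p.\ $W(\gamma_0)-1<\gamma_0^6$. Then every nonzero kernel vector has weight above $6$, and $W(\gamma)\le1+\gamma^6$ for all $\gamma\le\gamma_0$.

The constant-weight bound of McEliece, Rodemich, Rumsey and Welch~\cite{MRRW} states that
\[
R_{\rm cw}\big(2p,J(p+2p\beta+\beta^2)\big)\le H(J(\beta^2))
\]
whenever $\beta>0$ and $p+2p\beta+\beta^2\le\frac14$. Take $\beta=p$ and $w=J(p+3p^2)$. As $p\to0$,
\begin{align*}
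H(w)-H(J(p))&=(3+o(1))\,p^2\log(1/p),\\
H(J(p^2))&=(2+o(1))\,p^2\log(1/p).
\end{align*}
Once $\gamma\le\gamma_0$, the last term of \eqref{cw} is $O(p^3)$. This gives \eqref{lp}. \hfill$\Box$

\medskip
The bound of \cite[Theorem 5]{WJ} is $1-\frac ECH(J(p))$, and for large $m$ its range lies inside $(0,p_0]$. So \eqref{lp} improves it, and the upper bound in \eqref{old}, throughout their ranges. The recent constant-weight bounds collected in~\cite{ABCR} can also be inserted in \eqref{cw}.

{\it Note:} The term involving $W$ cannot be dropped for every $\hT$. Take a path with $C=m=1$, all coefficients equal to $1$, and $p=1/(8E)$. Classical GV codes give $R(p)\ge1-H(\frac14)>0$, whereas $1-EH(p)<0$ for $E>32$. Thus the upper bound in \eqref{old} itself needs a proviso such as ``w.h.p.''

\subsection{Gilbert-Varshamov-type bounds}\label{sec:gv}
\subsubsection{Coherent codes}
Here the sink knows $\hT$, while the source needs only the topology.

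\noindent{\it Codebook design:} We use the greedy procedure of~\cite{WJL}. After choosing a codeword $X$, discard every $X'$ that satisfies $d(TX,TX')\le2pEmn$ for some generic $\hT$. The gain comes from a better count of the discarded matrices.

\begin{theorem}\label{thm:gv}
For every network and $0<p<p^*$, this codebook has rate at least $G(p)-E/n$ and admits a good decoder for each generic $\hT$. Moreover $G(p)\ge1-\frac ECH(2p)$, with strict inequality when $2p>\delta_1$.
\end{theorem}
\noindent{\it Proof:} The last sentence is Jensen's inequality, since the $x_i$ have weighted mean $2p$ and $x_1\le\delta_1$. There are at most $2^{CEm}$ generic matrices. So it suffices to show that, for each of them, a ball of radius $2pEmn$ has at most $2^{mn\sum_iE_iH(x_i)}$ points.

We use the monotone structure of coset leaders~\cite{HKL}. Number the bits of $Z$ from $1$, and give a one in position $k$ the cost $1+2^{-k}$. Call $Z$ a {\it leader} if it is the cheapest matrix with image $\hT Z$. Each image has exactly one leader, and it has minimum weight. Let $Z_F$ be $Z$ with the rows outside $F$ set to zero. If $Z$ is a leader then so is $Z_F$, because a cheaper substitute for $Z_F$, added to $Z-Z_F$, would be a cheaper substitute for $Z$. Hence $Z_F$ takes at most $q^{r(F)n}$ values as $Z$ runs over the leaders.

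Let $Z$ be uniform among the leaders of weight at most $2pEmn$. Let $y_imn$ be the conditional entropy of $Z_{\calE_i}$ given $Z_{F_{i-1}}$. The ball has $2^{mn\sum_iy_i}$ points, and the preceding paragraph gives
\begin{equation}\label{partial}
y_1+\dots+y_i\le C_1+\dots+C_i\quad\text{for all }i.
\end{equation}
Let $w_i$ be the expected fraction of ones in the rows of $\calE_i$, so that $\sum_iE_iw_i\le2pE=\sum_iE_ix_i$. Subadditivity of entropy and concavity of $H$ give
\[
y_i\le E_iH(w_i)\le E_iH(x_i)+E_iH'(x_i)(w_i-x_i).
\]
Put $a_i=1/H'(x_i)$. Since $0<x_1\le\dots\le x_h<\frac12$, the $a_i$ are positive and nondecreasing. Put $S_i=\sum_{l\le i}(y_l-E_lH(x_l))$. Multiplying by $a_i$ and summing by parts,
\[
0\ge\sum_ia_i\big(y_i-E_iH(x_i)\big)=a_hS_h-\sum_{i<h}(a_{i+1}-a_i)S_i .
\]
If $a_{i+1}>a_i$, then $\delta_i<\xi$. In that case $E_lH(x_l)=C_l$ for all $l\le i$, and $S_i\le0$ by \eqref{partial}. Therefore $S_h\le0$, which is the required bound. \hfill$\Box$

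\medskip
For example, two disjoint paths of $16$ and $2$ edges form two layers. The lower bound in \eqref{old} vanishes at $p\approx0.0074$, while $G$ stays positive up to $p^*\approx0.0094$.

\subsubsection{Non-coherent codes}
A sink that does not know the coefficients must rule out
\begin{equation}\label{conf}
TX+[I\,|\,A]Z=T'X'+[I\,|\,A']Z'
\end{equation}
also when $A\ne A'$. The two noise patterns then act through $[I\,|\,A\,|\,A']$, which has $D=2E-C$ columns. Put
\[
p^{**}=\frac D{2E}H^{-1}(C/D).
\]

\noindent{\it Codebook design:} Choose codewords greedily. After choosing $X$, discard every $X'$ that satisfies \eqref{conf} for some invertible $T,T'$, some $A,A'$ and some admissible $Z,Z'$. The decoder outputs the only codeword that could have produced $Y$.

\begin{theorem}\label{thm:nc}
(a) For every network and $0<p<p^{**}$, this non-coherent code is good whenever $T$ is invertible. Its rate is at least
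\[
1-\frac DC\,H\Big(\frac{2pE}D\Big)-\frac{2E}n .
\]
(b) For a uniform network with $E>C$ there is $\eta'=O(\log E/E)$ with the following property. For fixed $p>(1+\eta')p^{**}$, the probability that a non-coherent code with at least two messages is good tends to $0$ as $m\to\infty$, uniformly over all codes and all $n$.
\end{theorem}
\noindent{\it Proof:} (a) Equation \eqref{conf} implies $TX-T'X'=[I\,|\,A\,|\,A']\tilde Z$ for some $\tilde Z\in\F_q^{D\times n}$ of weight at most $2pEmn$. There are at most $2^{DmnH(2pE/D)}$ such $\tilde Z$, and at most $2^{2CEm}$ choices of $(T,A,T',A')$. Together with $X$ these determine $X'$. This bounds the number discarded at each step and gives the rate.

(b) Draw two independent sets of coefficients, giving $(T,A)$ and $(T',A')$. By Lemma~\ref{lem:unif}, w.h.p.\ $[I\,|\,A\,|\,A']$ satisfies the conclusion of Lemma~\ref{lem:cov2}. With $x$ from that lemma, define $\eta'$ by $(1+\eta')p^{**}=Dx/(2E)$. For any two codewords we can then write, column by column,
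\[
TX-T'X'=Z_0+AZ_1+A'Z_2
\]
with all symbols of weight at most $xm$. Split the ones of $Z_0$ evenly between two matrices $Z_0'$ and $Z_0''$. Then $Z=(Z_0',Z_1)$ and $Z'=(Z_0'',Z_2)$ satisfy \eqref{conf}. Each has weight at most $Dxmn/2+1$, which is below $pEmn$ for large $m$ and all $n$.

So one decoder cannot be good for both draws. The square of the probability that the code is good is therefore at most the probability that the covering property fails. The latter tends to $0$, and depends on neither the code nor $n$. \hfill$\Box$

\medskip
In a uniform network with $E>C$ we have $p^{**}/p^*=g(2\lambda-1)/g(\lambda)<1$. So for fixed $E/C$ and large $E$ there are $p$ with $(1+\eta')p^{**}<p<p^*$. For such $p$, \cite[Theorem 3]{WJL} and \cite[Theorem 6(2)]{WJ} assert a positive non-coherent rate, which part (b) excludes for large $m$. That rate is achievable when the sink is told $\hT$, as in Theorem~\ref{thm:gv}.

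\subsection{Scale of the Gap}\label{sec:gap}
\begin{theorem}\label{thm:main}
In every network, w.h.p., for all $p>0$,
\[
G(p)\le R(p)\le G(p)+\frac1{\log2\lambda}+\eta .
\]
In particular $R(p)=G(p)+O(1/\log 2L)$. The capacity is positive for $p<p^*$ and zero for $p\ge(1+\eta)p^*$. If the network is uniform with $E>C$, then $\eta=O(\log E/E)$, and the term $1/\log2\lambda$ can be replaced by $\min\{1/8,\ 0.56/\log(2E/C)\}$.
\end{theorem}
\noindent{\it Proof:} The lower bound and the threshold come from Theorems~\ref{thm:gv} and~\ref{thm:single}. The numbers $\sigma_i=x_i/\delta_i\le1$ are nonincreasing, so Theorem~\ref{thm:single} applies with $\theta_i=\sigma_i/(1+\eta)$. It gives
\[
R(p)\le1-\frac1C\sum_i\sigma_iC_i+\eta .
\]
By Lemma~\ref{lem:ent}(c) and (a),
\[
E_iH(x_i)-\sigma_iC_i\le E_i\delta_i=C_ig(\lambda_i)\le C_ig(\lambda).
\]
Summing gives $R(p)\le G(p)+g(\lambda)+\eta$. Now use $g(\lambda)\le1/\log2\lambda$ and $\lambda\ge L$.

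In the uniform case $\lambda=E/C\ge2$, so $\delta_1\le H^{-1}(\frac12)<\frac19$. Lemma~\ref{lem:ent}(c) then replaces $g(\lambda)$ by $0.56\,g(\lambda)$, and $0.56\,g(2)<0.56\cdot\frac29<\frac18$. \hfill$\Box$

\medskip
Non-coherence costs no more than the same order in uniform networks. For $p\le p^*$, concavity and Lemma~\ref{lem:ent}(c) give
\[
DH(2pE/D)\le2EH(p)\le EH(2p)+4pE .
\]
So as $n\to\infty$, the rate in Theorem~\ref{thm:nc}(a) is at least $G(p)-2g(\lambda)$.

\section{Conclusion}
For random linear coding over large fields, the worst-case bit-flip capacity is $G(p)$ up to an error that vanishes with the depth of the network. Under the hypothesis of~\cite{WJL} the error vanishes as $E/C$ grows, and for $E>C$ both zero-rate thresholds are determined asymptotically as $E$ grows. The covering estimates use the randomness of the coefficients, and make no claim about coefficients designed by hand. The exact capacity for bounded $\lambda$ remains open; the case $E=C$ is the classical rate-distance problem for binary codes.

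\end{document}
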